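# Stability, Contraction, and Controllers beyond Affine Systems: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction and implementability of affine behaviors can be tested exactly, and contraction does not depend on the offset. We determine what remains of this when discrete-time affine systems are interconnected with copies of a static component, given by a real algebraic set or the graph of a locally Lipschitz map. There are three cases. An affine component adds nothing. Any other finite union of parallel affine subspaces generates the affine systems whose offset is produced by a finite automaton; for these we give decidable necessary and sufficient conditions for contraction, implementability by unrestricted controllers, and the existence of an offset stable implementable reference. Every remaining component makes all three questions undecidable, already for a fixed interconnection in which only an offset varies. For contraction, neither algebraic loops nor hidden variables are needed if the nonlinearity is scalar, computable, globally Lipschitz, has a piecewise constant or strictly monotone second derivative, and does not equal one affine function outside a bounded interval. For each such nonlinearity we construct a Lur'e system with fixed rational matrices whose globally stable offsets are not recursively enumerable.

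## I. Introduction

The models used in data-driven control have been moving from linear behaviors to affine [2] and polynomial [3] ones. For the affine class, Wieringa, Padoan, Dörfler and Eising [1] characterized contraction, implementability, and the existence of contractive implementable references. They remark that tractable stability tests are lacking for nonlinear behaviors, and that the general implementability criterion of [4] had not been made concrete beyond linear systems. This leaves open how far their theory can go. Is there a nonlinearity that can be used freely in interconnections with affine systems without losing exact tests?

The known obstructions concern particular nonlinearities. Blondel, Bournez, Koiran and Tsitsiklis [5] proved that global stability is undecidable for saturated linear systems and for continuous piecewise affine maps. Later results treat ReLU controllers [6], linear predictive control [7] and ReLU Hawkes processes [8]. All of them use piecewise affine maps, which compute without error, and all let the dynamics vary with the instance. Other activation functions can simulate Turing machines [9]–[11], but those results address simulation and reachability rather than the convergence of all trajectories. Classifications over all components, in the spirit of Schaefer's theorem [12], are known for static feasibility problems over the reals [13], [14]. This paper gives one for dynamical systems.

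*Contributions.*

1. We classify the model classes generated by affine systems and a static component that is a real algebraic set or a locally Lipschitz graph (Theorem III.1). Unless the component is a finite union of parallel affine subspaces, a single offset can encode the halting problem.
2. The classification leaves exactly one decidable class beyond the affine one. For it we characterize contraction, implementability, and the existence of offset stable references, with unrestricted controllers (Section IV).
3. We prove undecidability of contraction and global stability for explicit feedback loops with fixed rational matrices (Theorem V.1). This holds for every computable Lipschitz nonlinearity that satisfies a piecewise regularity condition and is not eventually affine. For these systems, no converse Lyapunov theorem with algorithmically checkable certificates exists.

*Notation.* We write $\mathbb Z_+$ for the nonnegative integers and $\sigma$ for the shift, $\sigma w(t)=w(t+1)$. Intervals of times are intervals of integers, and $\|\cdot\|$ is the maximum norm. For a polynomial matrix $R$ we abbreviate $R(\sigma)w$ to $Rw$. We call $R$ *Schur* if it is square and all roots of $\det R$ lie in the open unit disk. A set is *recursively enumerable* (r.e.) if some algorithm halts exactly on its elements.

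## II. Behavioral preliminaries

A *behavior* is a set $\mathcal B\subseteq(\mathbb R^q)^{\mathbb Z}$ with $\sigma\mathcal B=\mathcal B$. Following [1], it is

- *contractive* if $w_1(t)-w_2(t)\to0$ as $t\to\infty$ for all $w_1,w_2\in\mathcal B$;
- *offset stable* if it contains a constant trajectory to which all its trajectories converge.

The class $\mathcal A$ of affine behaviors consists of the solution sets of equations $Rw=\eta$, with $R$ a polynomial matrix and $\eta$ a constant vector.

A *plant* is a behavior with variables $(w,c)$, and a *controller* is any behavior $\mathcal C$ in the variable $c$. Their interconnection is
$$\mathcal B\|\mathcal C=\{w:(w,c)\in\mathcal B\text{ for some }c\in\mathcal C\}.$$
We write $\mathcal B\|c$ for the same set with $\mathcal C$ replaced by $\{c\}$. A reference $\mathcal R$ is *implementable* if $\mathcal R=\mathcal B\|\mathcal C$ for some controller. We do not require controllers to be complete or interconnections to be regular.

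A *component* is a nonempty set $V\subseteq\mathbb R^n$. A *circuit over $V$* is a system of the form
$$R(\sigma)\,(w,\ell,v_1,\dots,v_r)=\eta,\qquad v_i(t)\in V\ \text{ for all }i,t. \tag{1}$$
Its behavior is the set of all $w$ for which suitable $\ell,v_1,\dots,v_r$ exist. We call the coefficients of $R$ the *gains* and $\eta$ the *offset*. These behaviors form a model class $\langle V\rangle$, which is closed under products, intersections and projections. Finitely many components can be treated as one by taking their product.

**Example II.1.** The *bit* $\{0,1\}$ and the parabola $\{(s,s^2):s\in\mathbb R\}$ are each defined by one quadratic equation. They will turn out to lie on opposite sides of the classification. $\square$

For behaviors given by circuits over $V$, we study three problems that [1] solves for $\mathcal A$:

1) Is a given behavior contractive?
2) Is a given reference implementable for a given plant?
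3) Does a given plant admit an offset stable implementable reference?

## III. A trichotomy for model classes

A set $Y\subseteq(\mathbb R^p)^{\mathbb Z}$ is *sofic* if it consists of the label sequences of the bi-infinite paths in a finite directed graph with edge labels in $\mathbb R^p$ [16]. Let $\mathcal Q$ be the class of behaviors
$$\ker_YR:=\{w:Rw\in Y\},\qquad Y\text{ sofic}.$$
These are affine systems with a *finite-state offset*. One example is the set $\mathcal P$ of all $0/1$ sequences with at most one entry equal to $1$. It is offset stable.

**Theorem III.1 (Trichotomy).** Let the component $V$ be a real algebraic set or the graph of a locally Lipschitz map $\mathbb R^m\to\mathbb R^p$.

(i) If $V$ is an affine subspace, then $\langle V\rangle=\mathcal A$.

(ii) If $V$ is a union of finitely many, and at least two, cosets of one linear subspace, then $\langle V\rangle=\mathcal Q$.

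(iii) In all other cases, let $K\subseteq\mathbb Z_+$ be any r.e. set. There is a circuit over $V$ with fixed gains and offset $\eta_0+\tau\eta_1$ whose scalar behavior $\mathcal B_\tau$ satisfies, for $\tau=2^{-k}$:

- if $k\notin K$, then $\mathcal B_\tau=\mathcal P$;
- if $k\in K$, then $\mathcal B_\tau$ contains $\mathcal P$ and a nonzero periodic trajectory.

In particular, $\mathcal B_{2^{-k}}$ is contractive if and only if $k\notin K$.

All proofs are in the Appendix. Part (iii) rests on the following fact. Call a set $S\subseteq\mathbb R^n$ *realizable* if $S^{\mathbb Z}\in\langle V\rangle$.

**Lemma III.2.** In cases (ii) and (iii), the bit is realizable. In case (iii), so is a *switch*: a set $S\subseteq\{0,1\}\times\mathbb R$ that contains $\{0\}\times[-1,1]$ and contains $(1,x)$ exactly when $x=0$.

**Example III.3 (ctd.).** Over the parabola, the equations $b^2=b$ and $(x+b)^2-x^2=b$ define a switch. $\square$

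**Corollary III.4.** Let $V$ be the zero set of polynomials with rational coefficients, and consider circuits with real algebraic gains and offsets. Each of problems 1)–3) is decidable if and only if $V$ is a finite union of cosets of one linear subspace.

For a non-affine locally Lipschitz map, the same reduction makes all three problems undecidable. The gains then involve finitely many real constants, which we do not claim to be computable. They serve only to realize the bit and the switch, and depend on neither $K$ nor $k$.

## IV. Stability and controllers for finite-state offsets

We now solve problems 1)–3) for $\mathcal Q$. Every behavior in $\mathcal Q$ can be written as $\ker_YR$ with $R$ of full row rank (Lemma A.1).

**Theorem IV.1.** Let $\mathcal B=\ker_YR$ be nonempty, with $Y$ sofic and $R$ of full row rank. The following are equivalent:

(i) $\mathcal B$ is contractive;

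(ii) $\mathcal B$ is offset stable;

(iii) $R$ is Schur, and any two sequences in $Y$ agree for all large $t$.

After a unimodular transformation, a plant $\mathcal B\in\mathcal Q$ reads
$$R_1w+R_2c=y_1,\qquad R_3c=y_2,\qquad y=(y_1,y_2)\in Y, \tag{2}$$
with $R_1$ of full row rank. Choose a polynomial matrix $N$ whose kernel is the image of $c\mapsto(R_2c,R_3c)$. Put
$$M=N\begin{bmatrix}R_1\\0\end{bmatrix},\qquad Y(y_2)=\{y_1':(y_1',y_2)\in Y\}.$$
Thus $Y(y_2)$ contains the offset sequences that the controller cannot tell apart.

**Theorem IV.2 (Implementability).** Let $\mathcal R=\ker_ZT$ be nonempty, with $Z$ sofic and $T$ of full row rank. Then $\mathcal R$ is implementable for (2) if and only if both of the following hold:

(i) $\ker R_1\subseteq\ker T\subseteq\ker M$, so that $T=XR_1$ and $M=X'T$ for Laurent polynomial matrices $X,X'$;

(ii) for every $z\in Z$ there is $y\in Y$ with $Ny=X'z$ and $z+X\big(Y(y_2)-y_1\big)\subseteq Z$.

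When $Y$ and $Z$ are singletons, this is the affine criterion of [1].

**Theorem IV.3.** The plant (2) admits an offset stable implementable reference if and only if $R_1$ is Schur and there is $y\in Y$ such that

(i) $Ny$ is constant, with value in the image of $M(1)$;

(ii) every sequence in $Y(y_2)$ agrees with $y_1$ for all large $t$.

**Example IV.4 (ctd.).** Over the bit, consider the plant $2w(t+1)-w(t)-c(t)=y(t)$ with $y\in Y$. If $Y=\{0,1\}^{\mathbb Z}$, no offset stable reference is implementable. If $Y=\mathcal P$, the controller $c=0$ implements one. In both cases the reference $\ker(2\sigma-1)$ satisfies condition (i) of Theorem IV.2 and violates (ii). $\square$

## V. Explicit feedback loops

The circuits of Theorem III.1 use algebraic loops and hidden variables. We now remove both and consider the Lur'e system
$$x(t+1)=Ax(t)+B\varphi\big(Cx(t)+\eta_0+\tau\eta_1\big)+\eta_2, \tag{3}$$
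where $\varphi:\mathbb R\to\mathbb R$ acts entrywise.

Call $\varphi$ *tame* if it is computable and globally Lipschitz, and if removing finitely many points leaves intervals on each of which $\varphi$ is $C^2$ with $\varphi''$ constant or strictly monotone. Call $\varphi$ *eventually affine* if it equals a single affine function outside a bounded interval.

**Theorem V.1.** Let $\varphi$ be tame and not eventually affine, and let $K\subseteq\mathbb Z_+$ be r.e. There exist rational $A,B,C,\eta_0,\eta_1,\eta_2$ and a computable sequence of rationals $\tau_k$ such that:

(i) for every $\tau$, system (3) has a locally exponentially stable equilibrium;

(ii) if $\tau=\tau_k$ with $k\notin K$, this equilibrium is globally asymptotically stable;

(iii) if $\tau=\tau_k$ with $k\in K$, some solution on $\mathbb Z$ is unbounded as $t\to\infty$.

In particular, the behavior of (3) with $\tau=\tau_k$ is contractive if and only if $k\notin K$.

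The theorem covers saturation, dead zone, ReLU, $\tanh$, $\arctan$, softplus and $e^{-s^2}$. Among tame functions that are analytic, or convex, or bounded and monotone, it covers every one that is not affine. For affine $\varphi$, contraction of (3) does not depend on the offsets [1].

**Corollary V.2 (No converse theorem).** Take $K$ in Theorem V.1 to be the halting set. Consider any sound class of certificates for contraction, or for global asymptotic stability, whose members are finite objects that an algorithm can verify. For infinitely many $k$, system (3) with $\tau=\tau_k$ is globally asymptotically stable and has no such certificate.

**Remark V.3 (Linear controllers).** For affine plants, linear controllers suffice for contraction [1]. Replace $\tau$ in (3) by $\tau_k+c(t)$, with $K$ the halting set, and fix $k_0\notin K$. The affine controller $c=\tau_{k_0}-\tau_k$ always achieves contraction. Every linear controller admits $c=0$, so a linear one achieves it exactly when $k\notin K$.

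The difficulty in Theorem V.1 is that logic built from $\varphi$ is inexact, while every initial condition must be accounted for. As in [9], we keep counters in constant motion and clean them when they pass through zero. Three further devices give the global statement.

- All sustained motions share one unknown speed factor, so their ratios are exact.
- This factor is a repelling fixed point, so a trajectory that strays from it cannot resume the computation.
- A slowly draining watchdog stops every trajectory that ceases to compute, or that computes forever without halting.

## VI. Conclusion

Among the model classes generated by affine systems and algebraic or locally Lipschitz static components, affine systems with finite-state offsets form the largest one in which contraction and implementability are decidable. For tame nonlinearities that are not eventually affine, contraction is already undecidable for explicit loops.

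Several cases remain open here. Components defined by inequalities are not classified, and regular implementability in $\mathcal Q$ is not treated. Polynomials, oscillating functions and eventually affine functions are covered by Theorem III.1 but not by Theorem V.1. The latter also uses many copies of $\varphi$ and a matrix $A$ with eigenvalues on the unit circle.

## Appendix: Proofs

### A. Proofs for Sections III and IV

We use the following facts about polynomial matrices acting on sequences [15]. Full row rank implies surjectivity. Images are kernels. We have $\ker R\subseteq\ker T$ exactly when $T=XR$ for a Laurent polynomial matrix $X$. If $R$ has full row rank, all elements of $\ker R$ tend to zero exactly when $R$ is Schur.

Sofic sets are effectively closed under products, under maps $y\mapsto Xy$, and under intersection with $\ker X$ [16].

**Lemma A.1.** The classes $\mathcal A$ and $\mathcal Q$ are closed under products, intersections and projections. Every behavior in $\mathcal Q$ has a representation of full row rank.

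*Proof.* For products and intersections, stack the equations. To eliminate $\ell$ from $Rw+R'\ell\in Y$, multiply by a unimodular matrix that turns $R'$ into a block of full row rank above a zero block. The upper equations can always be solved for $\ell$. The lower ones describe the projection. Applying the same reduction to the whole matrix, and absorbing the zero rows into $Y$, gives full row rank. ∎

*Proof of Lemma III.2.* A set is realizable if it is a projection of a set defined by affine equations and by finitely many conditions that affine expressions lie in $V$.

*Algebraic case.* Since $V$ is not affine, some line through two of its points is not contained in $V$. That line meets $V$ in a finite set. After an affine change of parameter, we obtain a finite realizable set $S_0$ with $\{0,1\}\subseteq S_0\subseteq[0,1]$. Let $s_0$ be its least positive element. Then $\{x:x\in S_0,\ s_0x\in S_0\}=\{0,1\}$.

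For the switch, let
$$L=\{h:V+h\subseteq V\}=\bigcap_{v\in V}(V-v).$$
If $h\in L$, then $V+jh\subseteq V$ for all $j\in\mathbb Z_+$, and so $V+\mathbb Rh\subseteq V$. Hence $L$ is a linear subspace. By Hilbert's basis theorem, $L=\bigcap_{i=1}^r(V-v_i)$ for some $v_1,\dots,v_r\in V$.

In case (iii), $V$ consists of infinitely many cosets of $L$. Some linear functional $\lambda$ that vanishes on $L$ therefore has infinite image $\lambda(V)$. This image is semialgebraic, so after scaling $\lambda$ it contains $\lambda(p)+[-1,1]$ for some $p\in V$. Impose
$$b\in\{0,1\},\qquad x=\lambda(h),\qquad h+p+b(v_i-p)\in V\quad(1\le i\le r).$$
For $b=0$ the last condition says $h\in V-p$. For $b=1$ it says $h\in L$. Projecting onto $(b,x)$ gives a switch.

*Lipschitz case.* Restricting the map to a suitable line and taking one entry, we may assume it is a non-affine function $\varphi:\mathbb R\to\mathbb R$. We use two facts about locally Lipschitz functions [19]. In one variable, almost every value has a countable preimage. In any number of variables, the gradient vanishes almost everywhere on each level set.

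For $p\ne q$, the set
$$S_{p,q}=\{x:\varphi((1-x)p+xq)=(1-x)\varphi(p)+x\varphi(q)\}$$
is realizable and contains $\{0,1\}$. For a suitable slope $a$, the function $\varphi(s)-as$ is nonconstant on an interval at whose endpoints it takes equal values. It therefore takes each value in some interval at least twice. Choose such a value with countable preimage, and distinct $p,q$ in that preimage. Then $S_{p,q}$ is countable.

Fix $x\notin\{0,1\}$. By the second fact, almost every pair $(p',q')$ with $x\in S_{p',q'}$ satisfies
$$\varphi'(p')=\varphi'((1-x)p'+xq')=\varphi'(q').$$
The pairs with $\varphi'(p')\ne\varphi'(q')$ have positive measure. One of them therefore excludes all of the countably many $x\in S_{p,q}\setminus\{0,1\}$. For this pair, $S_{p,q}\cap S_{p',q'}=\{0,1\}$.

Since $\varphi$ is continuous and not affine, $g=\varphi(\cdot+h)-\varphi$ is nonconstant for some $h$. Choose $p$ such that $\Omega=\{s:g(p+s)=g(p)\}$ is countable. Choose $a$ that is not a quotient of two elements of $\Omega$. Impose $b\in\{0,1\}$ and
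$$\varphi(p+s+bh)-\varphi(p+s)=b\,g(p)\qquad\text{for }s=x\text{ and }s=ax.$$
For $b=0$ this holds for all $x$. For $b=1$ it says $x,ax\in\Omega$, which holds exactly when $x=0$. ∎

*Proof of Theorem III.1.* Lemma A.1 gives (i), and also $\langle V\rangle\subseteq\mathcal Q$ in (ii).

Given a finite directed graph, take a bit $b_e$ for each edge and impose, for all $t$ and all vertices $v$,
$$\sum_eb_e(t)=1,\qquad\sum_{e\text{ into }v}b_e(t)=\sum_{e\text{ out of }v}b_e(t+1).$$
The solutions are the bi-infinite paths, and their labels are linear in the bits. Hence $\mathcal Q\subseteq\langle V\rangle$ in cases (ii) and (iii). This proves (ii).

For (iii), take a counter machine that halts from $(n_1,\dots,n_r)=(k,0,\dots,0)$ exactly when $k\in K$ [18]. Regard it as a graph whose edges change counters by at most one or require a counter to be zero. The branch "$n_i>0$, decrement $n_i$" needs an inequality. Using an extra counter $n_0$, initially zero, replace this branch by:

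1. decrement $n_i$;
2. any number of times, decrement $n_i$ and increment $n_0$; then require $n_i=0$;
3. any number of times, increment $n_i$ and decrement $n_0$; then require $n_0=0$.

Even if counters may become negative, this piece can be traversed exactly when $n_i\ge1$. It then decrements $n_i$, and no negative value occurs.

Add a marked edge from the halting vertex to the initial vertex. Add also a separate piece with two vertices, a loop at each, and a marked edge from the first to the second. Let $w$ be the sum of the bits of the marked edges.

Store the counters as $x_i=2^{-n_i}$, and write $x_i^+$ for the next value. An edge of the machine then requires some of
$$x_i^+-x_i,\qquad x_i^+-\tfrac12x_i,\qquad\tfrac12x_i^+-x_i,\qquad x_i-1$$
to vanish. The edge from the halting vertex requires $x_1^+-\tau=0$, and $x_i^+-1=0$ for $i\neq1$. The separate piece requires nothing. Enforce each requirement by a switch driven by $b_e$. All these expressions lie in $[-1,1]$ while $\tau$ and the $x_i$ lie in $(0,1]$, so the switches of unused edges then impose nothing.

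The separate piece gives $\mathcal P\subseteq\mathcal B_\tau$. For $\tau=2^{-k}$, the segment between two consecutive marked edges of a solution is a halting computation on input $k$. Conversely, such a computation can be repeated periodically. ∎

*Proof of Theorem IV.1.* Clearly (ii) implies (i). Assume (i). Since $\mathcal B+\ker R=\mathcal B$, the matrix $R$ is Schur. Since $Y=R\mathcal B$ and the labels form a finite set, any two elements of $Y$ eventually agree.

Assume (iii). Comparing $y$ with $\sigma y$ shows that all elements of $Y$ eventually equal one constant $\bar y$. Some cycle of the graph then has all labels $\bar y$, so $\bar w=R(1)^{-1}\bar y$ belongs to $\mathcal B$. For $w\in\mathcal B$, the sequence $R(w-\bar w)$ vanishes eventually. So does $(\det R)(w-\bar w)$, and hence $w(t)\to\bar w$. ∎

*Proof of Theorem IV.2.* We use two identities. For given $w$ and $y$, the equations in (2) have a solution $c$ exactly when $Ny=Mw$. If $(w,c,y)$ satisfies (2), then
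$$\mathcal B\|c=\{w':R_1(w'-w)\in Y(y_2)-y_1\}. \tag{4}$$

As in [4], the largest candidate controller is $\{c:\mathcal B\|c\subseteq\mathcal R\}$. Thus $\mathcal R$ is implementable exactly when
$$\text{for each }w\in\mathcal R\text{ there is }c\text{ with }w\in\mathcal B\|c\subseteq\mathcal R. \tag{5}$$

Suppose (5) holds and take $w\in\mathcal R$. Then $w+\ker R_1\subseteq\mathcal R$. At each time, $T$ therefore takes finitely many values on this affine space, which forces $\ker R_1\subseteq\ker T$. Similarly, $M(w+\ker T)\subseteq NY$ forces $\ker T\subseteq\ker M$. So (i) is necessary.

Under (i), put $z=Tw$. This ranges over all of $Z$ as $w$ ranges over $\mathcal R$. We have $Mw=X'z$, and (4) with the surjectivity of $R_1$ gives $T(\mathcal B\|c)=z+X(Y(y_2)-y_1)$. Hence (5) is equivalent to (ii). ∎

*Proof of Theorem IV.3.* Such a reference exists exactly when there are a constant $\bar w$ and a signal $c$ such that $(\bar w,c)\in\mathcal B$ and all elements of $\mathcal B\|c$ converge to $\bar w$. For sufficiency, take the shifts of $c$ as the controller.

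The first requirement amounts to $Ny=M(1)\bar w$ for some $y\in Y$. By (4) and the argument for Theorem IV.1, the second holds exactly when $R_1$ is Schur and every element of $Y(y_2)-y_1$ vanishes eventually. ∎

*Proof of Corollary III.4.* In cases (i) and (ii) of Theorem III.1, the cosets are defined over the real algebraic numbers, and Lemma A.1 is effective. Emptiness and the matrix conditions of Section IV are decidable. The remaining conditions quantify over sequences with values in known finite sets. They are sentences of the monadic second-order theory of $(\mathbb Z,<)$. This theory is decidable by Büchi's theorem [17], after folding $\mathbb Z$ onto two copies of $\mathbb Z_+$.

In case (iii), the properties of the bit and the switch are first-order statements about their gains. By Tarski's transfer principle, the gains can be chosen algebraic. Let $K$ be the halting set. The only nonempty implementable reference for the plant $\mathcal B_\tau\times\mathbb R^{\mathbb Z}$ is $\mathcal B_\tau$. Hence, for $\tau=2^{-k}$, each of the following is equivalent to $k\notin K$: contraction of $\mathcal B_\tau$, implementability of $\mathcal P$, and the existence of an offset stable implementable reference. ∎

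### B. Building blocks for Theorem V.1

From here on, $\varphi$ and $K$ are as in Theorem V.1, and other symbols are defined afresh.

A *network* is a map built from $\varphi$ and rational affine maps by stacking and composition. Networks are globally Lipschitz.

An *envelope* is a bounded, even, integrable function $b\ge0$ that is nonincreasing on $[0,\infty)$. Its *mass* is $\sum_{j\in\mathbb Z}b(j/4)$. The sum of $b$ along a monotone sequence with steps of size at least $1/4$ is at most twice the mass.

Put $\beta(s)=\varphi(s+1)-2\varphi(s)+\varphi(s-1)$. Since $\varphi'$ is bounded, near each of $\pm\infty$ the function $\varphi''$ either vanishes, or is integrable and tends to zero strictly monotonically. There $\beta$ is a moving average of $\varphi''$, so it has the same property. Thus $|\beta|$ lies under an envelope. Also $\beta\not\equiv0$, since otherwise $\varphi$ would be affine near $+\infty$ and, by recursion, everywhere.

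A *window network* is a network that depends on each argument $x_i$ only through finitely many *features* $\beta(ax_i+c)$ with $a\ne0$. It extends continuously to $\hat{\mathbb R}^n$, where $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$ is the one-point compactification. Setting $x_i=\infty$ gives another window network, and changes the value by at most $b(x_i)$ for some envelope $b$.

**Lemma A.2.** Let $\epsilon>0$.

(a) For $f\in C^1(\mathbb R^n)$ and a bounded box, there is a network $\tilde f$ such that $\tilde f-f$ has modulus and Lipschitz constant at most $\epsilon$ on the box, and $\sup|\tilde f|\le\sup|f|+\epsilon$ on $\mathbb R^n$.

(b) On any bounded box, some network $x\odot y$ satisfies $|x\odot y-xy|\le\epsilon\min(|x|,|y|)$.

(c) Every continuous function on $\hat{\mathbb R}^n$ is a uniform limit of window networks.

*Proof.* (a) We follow the mollification argument of [20]. Call a $C^1$ map *approximable* if on every box it is a limit of networks, both uniformly and in Lipschitz constant. Approximable maps include the affine ones. They are closed under linear combinations, composition and local $C^1$ limits.

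Let $g\in C_c^\infty(\mathbb R)$. Since $\varphi'$ has bounded variation, the derivatives of the Riemann sums for $g*\varphi$ converge uniformly. So $g*\varphi$ is approximable. For some $g$ it has a nonzero second derivative somewhere, and second difference quotients show that $s^2$ is approximable. Hence so are all polynomials, and all $C^1$ functions.

For the global bound, take a rational $s_1$ near which $\beta$ is $C^1$ with $\beta'(s_1)\ne0$. Take rationals $c_j\to1/\beta'(s_1)$. The bounded networks
$$\ell_j(s)=c_j\,j\,\big(\beta(s_1+s/j)-\beta(s_1)\big)$$
tend to the identity in $C^1$ on bounded intervals. Apply $\ell_j$, with $j$ large, to every argument. Then approximate $f$ on a box containing the range.

(b) Approximate $xy$ by $\tilde f$ and take $\tilde f(x,y)-\tilde f(x,0)-\tilde f(0,y)+\tilde f(0,0)$.

(c) The features separate the points of $\hat{\mathbb R}^n$. By the Stone–Weierstrass theorem, polynomials in the features are dense. Apply (a) to these polynomials. ∎

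**Lemma A.3 (Summable errors).** Let $E(z,y)$ be continuous on $\hat{\mathbb R}^m\times\hat{\mathbb R}^n$, and let $J\subseteq\{1,\dots,n\}$. Suppose $E$ vanishes whenever $\|z\|\le1/2$, and whenever $|y_i|\ge R$ for all $i\in J$. For every $\epsilon>0$ there are a window network $\tilde E$ and an envelope $b$ of mass at most $\epsilon$ such that
$$|\tilde E-E|\le\sum_{i\in J}b(y_i)\ \text{ everywhere},\qquad|\tilde E|\le\epsilon\|z\|\ \text{ if }\|z\|\le\tfrac12 .$$

*Proof.* Take a window network $G_0$ within $\epsilon_0/4$ of $E$. Let $y^\infty$ be $y$ with the entries in $J$ replaced by $\infty$, and put
$$G=G_0(z,y)-G_0(z,y^\infty)-G_0(0,y)+G_0(0,y^\infty).$$
Then $|G-E|\le\epsilon_0$. Also $|G|\le\Lambda\|z\|$ and $|G|\le\sum_{i\in J}b_0(y_i)$, for some constant $\Lambda$ and envelope $b_0$.

Approximating a smooth dead zone gives a network $\zeta$ with $|\zeta(s)|\le\epsilon_1|s|$ for $|s|\le\epsilon_0$, and $|\zeta(s)-s|\le3\epsilon_0$ on the range of $G$. Take $\tilde E=\zeta\circ G$ and $b=4\epsilon_0\mathbf 1_{[-R,R]}+\epsilon_1b_0$. Choose first $\epsilon_0$ and then $\epsilon_1$ small. ∎

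**Lemma A.4 (Restoring force).** For every small $\epsilon>0$ there are a network $\kappa:\mathbb R\times\mathbb R^3\to[-\frac13,\frac13]$, a continuous function $\kappa_0$, and an envelope $b$ of mass at most $\epsilon$ such that:

(a) if $\min_ig_i\le1/4$, then $\kappa(s,g)=\kappa_0(s)$;

(b) $|s-\kappa_0(s)|<|s|$ for $s\neq0$, $\ |s-\kappa_0(s)|\le\epsilon|s|$ for $|s|\le1/4$, and $|\kappa_0(s)|\le\epsilon$ for $|s|\ge1/2$;

(c) if $\min_ig_i\ge3/4$ and $|s|\ge1/2$, then $|\kappa(s,g)|\le b(s)$.

*Proof.* We first find a bounded network $\rho_0$ that is positive near $+\infty$ and nonpositive near $-\infty$.

*Case I: $\beta$ is nonzero near one end.* After reflecting and negating $\beta$ if necessary, it is positive near $+\infty$. Take $\rho_0=\beta$ if $\beta\le0$ near $-\infty$, and $\rho_0(s)=\beta(s)-\beta(s+1)$ otherwise. Here $|\rho_0|$ lies under an envelope.

*Case II: $\varphi$ is affine near both ends.* The two affine functions differ. So one of $\varphi(s+1)-\varphi(s)$ and $2\varphi(s)-\varphi(2s)$ takes different constant values near the two ends. Subtract the left value and adjust the sign. Here $\rho_0$ is zero near $-\infty$ and constant near $+\infty$.

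In both cases, for a large integer $j$, the odd network $\rho(s)=\rho_0(js)-\rho_0(-js)$ has the strict sign of $s$ for $|s|\ge1/8$. Put $\rho_\pm(s)=\rho(s\pm1/8)$. These two functions have no common zero, and both have the strict sign of $s$ for $|s|\ge1/4$. Write
$$\varpi(s)=\min\big(|s|,\ |\rho_+(s)|+|\rho_-(s)|\big).$$

Let $\gamma$ be the continuous odd function that equals $s$ on $[0,\frac14]$, is affine on $[\frac14,\frac12]$, and vanishes beyond. With $\ell=\ell_j$ from Lemma A.2 and $j$ large, we have
$$\gamma=\ell\,(h_+\rho_++h_-\rho_-),\qquad h_\pm=\frac{\gamma}{\ell}\,\frac{\rho_\pm}{\rho_+^2+\rho_-^2}.$$
The $h_\pm$ extend to continuous functions supported in $[-\frac12,\frac12]$. Replace them by window networks, and replace the products by $\odot$. For any rational $\epsilon_0>0$, this gives a network $\tilde\gamma$ with $|\tilde\gamma-\gamma|\le\epsilon_0\varpi/2$.

Set $\kappa_1=\tilde\gamma+\epsilon_0(\rho_++\rho_-)$. Then $|\kappa_1-\gamma|\le\text{const}\cdot\epsilon_0\varpi$, and $\kappa_1$ has the strict sign of $s$ for $|s|\ge1/4$. For small $\epsilon_0$, the function $\kappa_1$ therefore satisfies (b). In Case I, take $\kappa=\kappa_0=\kappa_1$.

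In Case II, rescale $\rho_0$ and compose it with a network from Lemma A.2(a). This gives a network $\theta$ with values in $[-\epsilon_0,1+\epsilon_0]$ that vanishes on $(-\infty,0]$ and equals a constant $c_0\ge1-\epsilon_0$ on $[\frac12,\infty)$. Take
$$\kappa(s,g)=\kappa_1(s)\odot\theta\Big(\sum_i\theta(\tfrac34-g_i)\Big),\qquad\kappa_0=\kappa_1\odot c_0 .$$
The second factor equals $c_0$ in case (a) and $0$ in case (c). Since $|\kappa_0-\kappa_1|\le2\epsilon_0|\kappa_1|$, property (b) persists. ∎

**Lemma A.5 (A one-register machine).** There are a finite set $P$, an element $p_*\in P$, positive integers $d$ and $a_p$ $(p\in P)$, and a map $\nu:P\times\{1,\dots,d\}\to P$ with the following property. Call an infinite sequence $(p_l,N_l)$ of states and positive integers a *$k$-run* if
$$N_{l+1}=a_{p_l}N_l/d,\qquad p_{l+1}=\nu(p_l,j_l),\qquad j_l\equiv N_l\pmod d,$$
and $N_l=2^k(d+1)$ whenever $p_l=p_*$. If $k\in K$, there is a periodic $k$-run with all $N_l>d$. If $k\notin K$, every $k$-run satisfies $N_l\ge2^{l-l_0}$ for some $l_0$ and all $l$.

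*Proof.* Take a counter machine $U$ that halts exactly on the inputs in $K$, with separate increment, decrement and test instructions. Add a parameter counter, a scratch counter and a clock. Consider the program that repeats four stages:

1. pass through an idle instruction $p_*$;
2. copy the parameter to the input of $U$, using the scratch counter;
3. run $U$, incrementing the clock with each instruction;
4. empty all counters except the parameter.

As in [18], store the counters as exponents of distinct primes in $N$, using $2$ for the parameter. Let $d$ be the product of these primes. Each instruction multiplies $N$ by some $a_p/d$, and each test depends only on $N$ modulo $d$.

If $k\in K$, the run from $(p_*,2^k(d+1))$ is periodic, and $d+1$ divides every $N_l$. If $k\notin K$, a $k$-run visits $p_*$ at most once. Stages 2 and 4 cannot last forever from any configuration. So the run eventually stays in stage 3, where the clock exponent increases at every step. ∎

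### C. Proofs for Section V

*Proof of Theorem V.1.* We first construct a system whose right-hand side is a network, and convert it to the form (3) at the end.

**Construction.** The state is $(r,z)$. The vector $r=(n_1,n_2,W)$ holds two counters and the watchdog. The vector $z\in\mathbb R^m$ has one entry for each *mode*
$$q=(i,p,j),\qquad i\in\{1,2\},\quad p\in P,\quad0\le j\le d,\quad a_pj/d\in\mathbb Z .$$
In mode $q$ we call $n_i$ the *source* and $n_{3-i}$ the *target*. The mode is *long* if $j=0$ and *short* otherwise. Its velocity $v_q$, listed in the order source, target, watchdog, is
$$(-d,\ a_p,\ 0)\ \text{ if }q\text{ is long},\qquad(-j,\ a_pj/d,\ 1)\ \text{ if }q\text{ is short}.$$
Put $\bar v=\max_q\|v_q\|$, $D=\bar v+2$, $\delta=1/(256\bar v)$, and $I=[1-\delta/4,1+\delta/4]$. Let $e_q$ be the unit vectors of $\mathbb R^m$.

Let $\chi_h:\mathbb R\to[0,1]$ be $C^1$, equal to $1$ for $|s|\le h$ and to $0$ for $|s|\ge2h$. Let $\psi:\mathbb R\to[0,2]$ be $C^1$ and compactly supported, with the following properties:

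- $\psi$ is nondecreasing on $(-\infty,3]$ and zero on $(-\infty,1-\delta]$;
- $\psi(a)=1+2(a-1)/\delta$ on $I$, so that $\psi(I)=[\frac12,\frac32]$.

Put $H(a,u)=\psi(a)\prod_i\chi_\delta(u_i)$ for $u\in\mathbb R^{m-1}$. Put $H_q(z)=H(z_q,z_{-q})$, where $z_{-q}$ omits entry $q$. At most one $H_q(z)$ is nonzero, and we then call $q$ *active*.

The logic reads the vector
$$y=(n_1,\ n_2,\ W-n_1,\ W+n_1,\ W,\ n_1-\tau,\ n_2-\tau).$$
In the next definitions, its entries are independent variables. Put
$$\mu=\min(|y_3|,|y_4|,|y_5|),\qquad\xi_q=\chi_\delta(z_q-1)\,(1-\chi_{2D}(\mu)).$$
Define *triggers* $h_{qq'}$ as follows.

- From a long mode $q=(i,p,0)$ to a short mode $q'=(i,p,j)$, let $h_{qq'}=\xi_q\,\chi_{1/8}(y_i-j)$.
- From a short mode $q=(i,p,j)$ to $q'=(3-i,\nu(p,j),0)$, let $h_{qq'}=\xi_q\,\chi_{1/8}(y_i)$. If $\nu(p,j)=p_*$, multiply this by $\chi_{1/8}(y_{8-i})$, which compares the target with $\tau$.

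All other triggers are zero. For each $q$, at most one is nonzero. The ideal mode update is
$$\Gamma(z,y)=(1-\chi_D(\mu))\sum_qH_q(z)\Big[\mathbf 1_{q\text{ long}}\Big(1-2\sum_{q'}h_{qq'}\Big)_+e_q+\sum_{q'}(2h_{qq'}-1)_+\,e_{q'}\Big].$$
It is continuous on $\hat{\mathbb R}^m\times\hat{\mathbb R}^7$, and its values lie in $\Sigma=\bigcup_q[0,2]e_q$. Put $E=\Gamma-\sum_{q\text{ long}}H_qe_q$.

Fix a small rational $\epsilon>0$. Constants in $O(\cdot)$ depend only on the data above, and not on $\epsilon$, $\tau$ or the trajectory. We choose three networks.

- Lemma A.3 gives an approximation $\tilde E$ of $E$. We use $J=\{1,\dots,5\}$ for the long entries and $J=\{1,2\}$ for the short ones.
- Lemma A.4 gives $\kappa$.
- Lemma A.2(a), followed by subtracting the value at $a=0$, gives $\tilde H$ with $\tilde H(0,u)=0$ and $|\tilde H|\le5$. On $[-8,8]^m$, the difference $\tilde H-H$ has modulus and Lipschitz constant at most $\epsilon$.

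In particular, $|\tilde H(a,u)|\le\epsilon|a|$ for $|a|\le1/2$ and $\|u\|\le8$. Let $b$ be the sum of all envelopes obtained; its mass is $O(\epsilon)$. The system is
$$
\begin{aligned}
r_i^+&=r_i+\sum_qz_q(v_q)_i-\kappa\Big(r_i,\big(\textstyle\sum_qz_q,\ n_1,\ n_2\big)\Big),\qquad i=1,2,3,\\
z^+&=\epsilon z+\sum_{q\text{ long}}\tilde H(z_q,z_{-q})\,e_q+\tilde E(z,y^+),
\end{aligned}\tag{6}
$$
where $y^+$ is computed from $r^+$.

Since $\|z^+\|\le\epsilon\|z\|+7+O(\epsilon)$, every solution eventually satisfies $\|z\|\le8$. From then on,
$$z^+=\Gamma(z,y^+)+O(\epsilon). \tag{7}$$
After discarding an initial segment, $z(t)$ thus stays within $O(\epsilon)$ of $\Sigma$.

**Step 1: solutions without an active mode converge.** First note that
$$s(t+1)=s(t)-\kappa_0(s(t))+u(t),\quad\sum_t|u(t)|<\infty\quad\Longrightarrow\quad s(t)\to0. \tag{8}$$
Indeed, $|s(t+1)|\le|s(t)|+|u(t)|$, so $|s(t)|$ converges. Any limit point $s$ then satisfies $|s-\kappa_0(s)|=|s|$, and hence $s=0$.

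If $\|z\|\le1/(4m)$, then $\|z^+\|\le3\epsilon\|z\|$ and $\kappa=\kappa_0$. By (8), the solution converges to the origin. If moreover $\|r\|\le1/4$, then $\|r^+\|\le\epsilon\|r\|+m\bar v\|z\|$. So the origin is a locally exponentially stable equilibrium for every $\tau$.

If no mode is active at some time, then $z^+=O(\epsilon)$ by (7), and the solution converges. Call a solution *surviving* if some mode is active at all times.

**Step 2: surviving solutions change mode infinitely often.** While $q$ is active, $z=z_qe_q+O(\epsilon)$ with $1-\delta<z_q\le2+O(\epsilon)$. Recall that $|\kappa|\le1/3$. In a long mode, each of $y_1,\dots,y_4$ therefore moves in a fixed direction by at least $1/4$ per step. In any mode, $W\pm n_1$ moves by less than $2D$.

By (7), survival requires $\mu>D$ at every step. Consequently, $W-n_1$ and $W+n_1$ never change sign. Also by (7), the mode can change only through a nonzero trigger, and a short mode lasts one step.

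Suppose that one long mode stays active forever. Then the source tends to $-\infty$ and the target to $+\infty$. Eventually $\kappa=\kappa_0$, and each short entry satisfies
$$|z_{q'}^+|\le\epsilon|z_{q'}|+b(n_1^+)+b(n_2^+).$$
The short entries are thus summable, and only they drive $W$. By (8), $W\to0$, which contradicts $\mu>D$.

A surviving solution is therefore eventually a succession of *sweeps*. Each sweep consists of a stretch in one long mode, followed by one short step.

**Step 3: the error of a sweep does not depend on its length.** Put $f(a)=\epsilon a+\tilde H(a,0)$. On $I$, the function $f-\psi$ has modulus and Lipschitz constant $O(\epsilon)$. So $f$ has a unique fixed point $\alpha=1+O(\epsilon)$ in $I$, and
$$|f(a)-\alpha|\ge2|a-\alpha|\qquad(a\in I).$$
The number $\alpha$ is the same for all long modes. It is computable, because $\varphi$ is. Choose computable rationals $\tau_k$ with
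$$|\tau_k-\alpha2^k(d+1)|\le1/32 .$$

Suppose a long mode $q$ is active on $[t_0,t_1]$, and assume:

- **(H1)** $E(z(t),y(t+1))=0$ for $t_0\le t<t_1$, and $|z_q(t_1)-1|\le2\delta$.
- **(H2)** The target has modulus at most $1/4$ at time $t_0$. On $[t_0,t_1]$, the source is at least $3/4$ and $|W|\ge|n_1|+1$.

Let $\hat r$ be $r(t_0)$ with the target replaced by zero. We claim that
$$\|r(t_1+1)-\hat r-\alpha(t_1+1-t_0)v_q\|\le4\delta\bar v+O(\epsilon). \tag{9}$$

Put $\Delta(t)=\sum_{i\le5}b(y_i(t))$. All sums over $t$ below run over $[t_0,t_1]$. The monotone motion of $y_1,\dots,y_4$ and the bound $b(W)\le b(n_1)$ give $\sum_t\Delta(t)=O(\epsilon)$.

Let $a(t)=z_q(t)$ and $u(t)=\|z_{-q}(t)\|$. For $t_0\le t<t_1$, (H1) gives
$$u(t+1)\le2\epsilon u(t)+\Delta(t+1),\qquad a(t+1)=f(a(t))+O\big(u(t)+\Delta(t+1)\big).$$
Since $u(t_0)=O(\epsilon)$, we get $\sum_tu(t)=O(\epsilon)$.

We also have $a(t+1)=\psi(a(t))+O(\epsilon)$ and $a(t)\le3$. Backward induction from $t_1$ shows that $a(t)\in I$ for $t_0\le t<t_1$. For these $t$,
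$$|a(t)-\alpha|\le\tfrac12|a(t+1)-\alpha|+O\big(u(t)+\Delta(t+1)\big).$$
Summing gives $\sum_t|a(t)-\alpha|\le4\delta+O(\epsilon)$. This bounds the error of the velocity term in (6).

It remains to treat $\kappa$. At time $t_0$ we have $\kappa=\kappa_0$. It cancels the target up to $\epsilon$ and changes the other two entries by at most $\epsilon$. At later times the target, the source and $\sum_qz_q$ are all at least $3/4$. By Lemma A.4(c), the remaining contributions of $\kappa$ sum to $O(\epsilon)$. This proves (9).

Now consider a short step in a mode $q'$, taken with $|z_{q'}-1|\le2\delta$, $n_1,n_2\ge3/4$ and $|W|\ge1$. It adds $\alpha v_{q'}$ to $r$, with error at most $2\delta\bar v+O(\epsilon)$. Under these hypotheses, a sweep, or an initial part of one, has total error at most
$$6\delta\bar v+O(\epsilon)\le1/32. \tag{10}$$

**Step 4: if $k\notin K$ and $\tau=\tau_k$, no solution survives.** Suppose one does, and discard its first sweep. Consider a later sweep, with long stretch $[t_0,t_1]$ and short mode $(i,p,j)$. The triggers imply:

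- the target has modulus less than $1/4$ at $t_0$;
- the source is within $1/4$ of $j$ at $t_1+1$, and within $1/4$ of zero at $t_1+2$;
- the active entry of $z$ is within $2\delta$ of $1$ at $t_1$ and $t_1+1$;
- $\mu>2D$ at $t_0$ and $t_1+1$.

The quantities $W\pm n_1$ are monotone on $[t_0,t_1+1]$ and keep their signs. So $|W\pm n_1|>2D$ at all times. They have equal signs at the start of a sweep with target $n_1$, and hence always. It follows that
$$|W|>|n_1|+2D. \tag{11}$$

On $[t_0,t_1]$, the source exceeds $\frac34+(1-\delta)d-\frac13-O(\epsilon)>d+\frac14$. So the triggers of the long mode vanish for $t<t_1$. Together with $\mu>2D$, this gives $E=0$ at those times. Thus (H1), (H2) and the hypotheses for the short step hold, and (10) applies.

Let the $l$th sweep have machine state $p_l$, $s_l$ long steps and short index $j_l$. Put $N_l=ds_l+j_l$. Up to errors of $1/32$:

- the source decreases by $\alpha N_l$;
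- the target ends at $\alpha a_{p_l}N_l/d$;
- $W$ increases by $\alpha$.

This target is the next source, which ends within $1/4$ of zero. Hence
$$\alpha\,|N_{l+1}-a_{p_l}N_l/d|\le\tfrac14+\tfrac1{16}.$$
Both terms are integers, so they are equal. If $p_{l+1}=p_*$, the comparison with $\tau_k$ gives $N_{l+1}=2^k(d+1)$ in the same way.

After dropping its first term, $(p_l,N_l)$ is therefore a $k$-run. By Lemma A.5, $N_l$ grows exponentially. But $|W|$ grows at most linearly in $l$, and by (11) so does every second $N_l$. This is a contradiction. By Step 1, the origin is globally asymptotically stable.

**Step 5: if $k\in K$ and $\tau=\tau_k$, some solution is unbounded.** Take a periodic $k$-run with $d<N_l\le\bar N$. It prescribes a sequence of modes $q(t)$ in which sweep $l$ has $(N_l-j_l)/d\ge1$ long steps and one short step. It also prescribes integer counter values $\bar n(t)$, with $\bar n(0)=(N_0,0)$. Start (6) from
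$$r(0)=(\alpha N_0,\ 0,\ 2\bar N+4D+1),\qquad z(0)=a_0e_{q(0)},\qquad a_0\in I,$$
and put $a(t)=z_{q(t)}(t)$. We claim that if $a(s)\in I$ for all $s\le t$, then
$$\Gamma(z(t),y(t+1))=\psi(a(t))\,e_{q(t+1)}. \tag{12}$$

We prove this by induction on $t$, together with the bounds
$$\|(n_1,n_2)(t+1)-\alpha\bar n(t+1)\|\le\tfrac1{16},\qquad W(t+1)\ge W(0)-\tfrac1{32}.$$
By the induction hypothesis, Step 3 applies to all completed sweeps and to the current one through time $t$. Each counter is reset whenever it becomes the target. It therefore carries the error of at most two sweeps, which gives the first bound. Each completed sweep increases $W$, which gives the second.

These bounds give $\mu\ge4D$. The source is within $1/8$ of its prescribed value when that value is at most $d$, and it exceeds $d+1/4$ otherwise. On entering $p_*$, the target is within $1/8$ of $\tau_k$. So the prescribed trigger, if there is one, equals $1$, and the other triggers from $q(t)$ vanish. This proves (12).

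By (7) and (12), $a(t+1)=\psi(a(t))+O(\epsilon)$ under the same condition. Since $a(t)$ is continuous in $a_0$ and $\psi(I)=[\frac12,\frac32]$, we can choose compact intervals $I=I_0\supseteq I_1\supseteq\cdots$ such that $a(t)$ maps $I_t$ onto $I$. For $a_0\in\bigcap_tI_t$, the solution completes infinitely many sweeps, and $W\to\infty$.

The right-hand side of (6) is an invertible linear map plus a bounded continuous map. By Brouwer's theorem it is surjective, so this solution extends to $\mathbb Z$.

**Step 6: Lur'e form.** The right-hand side of (6) is a network in which $\tau$ occurs only inside arguments of $\varphi$. It is therefore a composition $F_L\circ\dots\circ F_1$ of maps of the form appearing in (3), with rational data. Connect these maps in a ring:
$$x_j(t+1)=F_j(x_{j-1}(t)),\qquad j\in\mathbb Z/L\mathbb Z .$$
This is a system (3). Its solutions are $L$ interleaved solutions of (6), together with their intermediate layers. The $F_j$ are Lipschitz, so the conclusions of Steps 1, 4 and 5 carry over. ∎

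*Proof of Corollary V.2.* Searching through all certificates enumerates the set of certified indices $k$. By soundness, this set lies in the complement of $K$. If it missed only finitely many elements of the complement, the complement would be r.e., and the halting problem would be decidable. ∎
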